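# Detection limits for risk ratios with bivariate endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract** Abrams, Janssen, Swanepoel and Veraverbeke proposed to extend their risk ratio to a bivariate endpoint $(T_1,T_2)$ by comparing the double failure hazards given $T_3\ge t_3$ and given $T_3<t_3$. We determine how much dependence between the endpoint and $T_3$ can escape inference on this ratio, whatever estimator is used. For a given endpoint copula, the detection limit is the smallest Kolmogorov distance from independence that is uniformly detected by a test keeping its level at every law with ratio one. For a single endpoint this limit is $O(n^{-1/2})$. For a bivariate endpoint whose copula has bounded third derivatives and a density bounded away from zero, we prove that it is asymptotic to $A/\sqrt{2\pi\log n}$. The constant $A$ is identified, and equals $1/e$ when $T_1$ and $T_2$ are independent. One rank test attains the limit for all these copulas. For the Gumbel copula the exact order is $(\log n)^{1/2-\theta}$. For the Clayton copula with $\theta>0$ it is $n^{-\min(\theta,1/2)}$, up to a logarithmic factor.

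**Keywords** Archimedean copulas · Chain records · Double failure hazard · Minimax testing · Risk ratio

## 1 Introduction

Ratios of conditional hazard rates are used to decide whether, and at which times, a prognostic index is related to an event time. Abrams et al. (2022) introduced the risk ratio $\lambda(t_1\mid T_2\ge t_2)/\lambda(t_1\mid T_2<t_2)$ and proved asymptotic normality of a Bernstein estimator. In their data analysis, an estimate near one is read as absence of association. This reading has a firm basis. The ratio is identically one only under independence, and departures from independence of order $n^{-1/2}$ can be detected (Blum et al., 1961).

They also propose to carry the method over to a bivariate endpoint $T=(T_1,T_2)$ with an index $T_3$. Let $T$ have law $F$, density $f$ and survival function $S(t)=\mathrm P(T>t)=C[S_1(t_1),S_2(t_2)]$, where inequalities between vectors are componentwise. The double failure hazard is $\lambda(t)=f(t)/S(t)$, and the proposed ratio is

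$$
\mathrm{RR}(t;t_3)=\frac{\lambda(t\mid T_3\ge t_3)}{\lambda(t\mid T_3<t_3)}
=\frac{h(t)}{1-h(t)}\times\frac{1-Ph(t)}{Ph(t)},
\tag{1}
$$

where

$$
h(t)=\mathrm P(T_3\ge t_3\mid T=t),\qquad Pg(t)=\mathrm E[g(T)\mid T>t].
$$

The double failure hazard goes back to Basu (1971). It enters the estimator of Dabrowska (1988), the two-sample tests of Carabarin Aguirre and Ivanoff (2008) and the regression models of Prentice and Zhao (2021). It need not determine a distribution. Puri and Rubin (1974) characterized the laws with constant hazard as exponential mixtures; see Navarro (2008) for further characterizations. In particular, if $\mathrm P(T>t\mid T_3)=\exp(-T_3t_1-t_2/T_3)$, then $\mathrm{RR}\equiv1$ without independence. Such examples concern special endpoint laws. They leave open what can be learned from $n$ observations when the endpoint has a standard copula, and we know of no minimax result on this question.

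In this paper we give a sharp answer for copulas that satisfy the smoothness condition of Abrams et al. (2022) and have a density bounded away from zero. Inference on (1) that is valid whenever $\mathrm{RR}\equiv1$ must miss some dependence of order $(\log n)^{-1/2}$, and we find the exact constant. Asymptotically, halving the detectable dependence requires raising the sample size to the fourth power. For Archimedean copulas we bound the limit in terms of an integral of the generator. The Clayton, Gumbel and Frank copulas, which are the three examples of Abrams et al. (2022), have different rates.

Section 2 defines the detection limit and a rank test, and lists the rates for these three copulas. The exact asymptotics for smooth copulas are proved in Section 3, and the Archimedean results in Section 4. Section 5 discusses their scope.

## 2 Methods

### 2.1 Detection limit

We observe $n$ independent copies of a positive vector $(T,T_3)$, where $T$ has a density and $T_3$ has a continuous distribution. Dependence is measured by

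$$
\mathrm{Dep}=\sup_{t,t_3}\big|\mathrm P(T>t,\,T_3\ge t_3)-S(t)\,\mathrm P(T_3\ge t_3)\big|\in[0,1/4].
$$

Let $\mathcal N$ be the set of all such laws with $\mathrm{RR}\equiv1$, which by (1) we take to mean that $h=Ph$ holds $F$-almost everywhere, for every $t_3$. Fix $\alpha\in(0,1/4)$. A test, possibly randomized, is *valid* if it has level $\alpha$ at every law in $\mathcal N$. For example, consider a confidence band for (1) that has coverage $1-\alpha$ whenever the true ratio is the constant one. Rejecting when the band excludes that constant gives a valid test.

The *detection limit* $\delta_n(C)$ is the infimum of all $\delta$ such that some valid test has power at least $1-\alpha$ against every law with endpoint copula $C$ and $\mathrm{Dep}>\delta$. The test may depend on $C$.

### 2.2 Record chain

The operator $P$ is the transition kernel of a Markov chain $X_0,X_1,\dots$ on $\{z\in[0,\infty)^2:S(z)>0\}$. Started at the origin, this is the sequence of chain records of an independent sequence from $F$ (Gnedin, 2005). We call $g$ *harmonic* at $z$ if $g(z)=Pg(z)$. Put

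$$
\nu_t(g)=\mathrm{Cov}[\mathbb 1(T>t),g(T)]=S(t)\{Pg(t)-Pg(0)\},\qquad \|g\|=\sup_t|\nu_t(g)|.
$$

This seminorm vanishes on constants and is at most $\int|g|\,dF$. Moreover $\mathrm{Dep}=\sup_{t_3}\|h\|$.

Throughout, $L=\log n$, $\eta=200L/n$ and $|z|=z_1+z_2$. The letter $K$ denotes positive constants that depend only on $C$.

### 2.3 Rank test

Denote the observations by $(T^i,T_3^i)$. Let $G_i=\mathbb 1(T_3^i\ge t_3)$ and $n_t=\#\{i:T^i>t\}$. Define the Wilcoxon type statistic

$$
\widehat\gamma(t,t_3)=\frac1{n_t(n_t-1)}\sum_{i\ne j}\mathbb 1(t<T^i<T^j)(G_i-G_j),
$$

with $\widehat\gamma=0$ if $n_t<2$. The test rejects if

$$
\max_{t,t_3}\;n_t\,\widehat\gamma(t,t_3)^2>20L.
\tag{2}
$$

It uses only ranks, and Dep depends only on the trivariate copula. We may therefore choose convenient margins for $T$ when studying power.

### 2.4 Detection limit for Archimedean copulas

For an Archimedean copula with generator $\varphi$, put

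$$
V(s)=\int_{e^{-s}}^1u\,\varphi'(u)^2\,du.
$$

The cross ratio at a point with $S(t)=u$ is $-u\varphi''(u)/\varphi'(u)$ (Oakes, 1989). Theorems 1 and 2 below give the following rates.

#### 2.4.1 Clayton copula

Here $\varphi(u)=(u^{-\theta}-1)/\theta$, the cross ratio is $1+\theta$, and $V(s)=(e^{2\theta s}-1)/(2\theta)$. For $\theta>0$ the limit is $n^{-\min(\theta,1/2)}$, up to a logarithmic factor. For $-1<\theta<0$ it is bounded away from zero.

#### 2.4.2 Gumbel copula

Here $\varphi(u)=(-\log u)^\theta$ with $\theta\ge1$. The cross ratio is at least one and $V(s)=\theta^2s^{2\theta-1}/(2\theta-1)$. Hence $\delta_n\asymp(\log n)^{1/2-\theta}$.

#### 2.4.3 Frank copula

The Frank density is smooth and positive on the closed unit square, so $\delta_n\asymp(\log n)^{-1/2}$ for every parameter value.

At Kendall's $\tau=0.2$ the three rates are thus $n^{-1/2}$ (up to a logarithmic factor), $(\log n)^{-3/4}$ and $(\log n)^{-1/2}$.

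## 3 Exact asymptotics for smooth copulas

The constant in the main theorem is expressed through the record chain for unit exponential margins.

**Theorem 1** *Assume*

*(C1) $C$ has bounded third order partial derivatives on $(0,1)^2$,*

*(C2) the copula density $c$ is bounded away from zero.*

*Then $\ell(z)=\lim_{k\to\infty}\mathrm E_z(X_{k,1}-X_{k,2})$ exists, $A=\|\ell\|$ is finite and positive, and*

$$
\lim_{n\to\infty}\sqrt{2\pi\log n}\;\delta_n(C)=A.
$$

*More precisely, for every $\varepsilon\in(0,1)$ and all large $n$:*

*(a) test (2) has level at most $4/n$ on $\mathcal N$, and power at least $1-4/n$ against every law with endpoint copula $C$ and $\mathrm{Dep}\ge(1+\varepsilon)A/\sqrt{2\pi\log n}$;*

*(b) there is a law with endpoint copula $C$ and $\mathrm{Dep}\ge(1-\varepsilon)A/\sqrt{2\pi\log n}$ against which every valid test has power at most $\alpha+K/\log n$.*

*For $C(u,v)=uv$ we have $A=1/e$.*

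The lower bound comes from deleting a remote quadrant, which leaves the record chain with two absorbing regions (Lemma 1). The idea of changing a law on an event that the sample is unlikely to meet goes back to Bahadur and Savage (1956). For the upper bound, we show that a law which escapes test (2) gives a nearly harmonic function (Lemma 2). To first order, every such function is a constant plus a multiple of $\ell$ (Lemma 3), and the deletion attains the largest possible multiple.

For a point $q$ with $S(q)<1$, let $F^*$ be $F$ conditioned on the complement of $\{z>q\}$. Let $S^*$ and $P^*$ be its survival function and kernel. The strips

$$
R_1=\{z_1>q_1,\ z_2\le q_2\},\qquad R_2=\{z_1\le q_1,\ z_2>q_2\}
$$

are absorbing for $P^*$. Set $g_q=1$ on $R_1$ and $g_q=-1$ on $R_2$. At other points with $S^*(z)>0$, let $g_q(z)$ be the probability that the $P^*$-chain from $z$ enters $R_1$, minus the probability that it enters $R_2$. Set $g_q=0$ elsewhere.

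**Lemma 1** *For every endpoint law $F$ with a density,*

$$
S(z)Pg_q(z)=\{S(z)-S(z\vee q)\}\,g_q(z).
\tag{3}
$$

*For every $\varepsilon\in(0,1)$ there is a law with $T\sim F$ and $\mathrm{Dep}\ge(1-\varepsilon)\|g_q\|/2$ against which every valid test has power at most $\alpha+nS(q)$. In particular, $\delta_n(C)\ge\|g_q\|/2$ if $nS(q)\le1/2$.*

*Proof* The Markov property gives $g_q=P^*g_q$ wherever $S^*>0$. Since $g_q=0$ on $\{z>q\}$, this is (3). Where $S^*=0$, both sides of (3) vanish.

With $g=(1-\varepsilon)g_q$, define

$$
\mathrm P(T_3\ge t_3\mid T=z)=w+\min(w,1-w)\,g(z),\qquad w=e^{-t_3}.
\tag{4}
$$

This is a continuous survival function, with values in $(0,1)$ for $t_3>0$. If $T\sim F^*$, the resulting law belongs to $\mathcal N$. If $T\sim F$, the choice $w=1/2$ shows that $\mathrm{Dep}\ge\|g\|/2$. The two laws are at total variation distance $S(q)$, so their $n$-fold products are at distance at most $nS(q)$. The last statement follows from $\alpha+1/2<1-\alpha$ on letting $\varepsilon\to0$. □

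The upper bound needs the cross ratio to be bounded below:

(C3) $C$ is absolutely continuous, and on the part of $(0,1)^2$ where $C>0$ it is twice continuously differentiable with $cC\ge\kappa\,C^{(1)}C^{(2)}$ for some $\kappa>0$.

Here $C^{(1)}$ and $C^{(2)}$ are the first order partial derivatives. Conditions (C1) and (C2) imply (C3), with $\kappa=(\inf c/\sup c)^2$. Put $p=\min(1,\kappa)/2$, $K_0=18+16/\kappa$ and

$$
\mathcal G_n=\big\{g:\ |g|\le1,\ \ |g-Pg|\le K_0(\eta/S)^p\big\}.
$$

**Lemma 2** *Test (2) has level at most $4/n$ on $\mathcal N$. If $C$ satisfies (C3), the test has power at least $1-4/n$ whenever*

$$
\mathrm{Dep}>\tfrac12\sup_{g\in\mathcal G_n}\|g\|+K_0\eta^p.
\tag{5}
$$

*Proof* Fix $t_3$ and put $d=h-Ph$. Given $n_t\ge2$, the statistic $\widehat\gamma$ is a U-statistic whose symmetrized kernel lies in $[-1/2,1/2]$. Its mean is

$$
\gamma(t)=S(t)^{-2}\int_{z>t}S(z)d(z)\,F(dz).
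$$

By Hoeffding (1963), a deviation of size $x$ has conditional probability at most $2\exp(-2\lfloor n_t/2\rfloor x^2)$. Hence

$$
\mathrm P\{n_t\ge2,\ n_t(\widehat\gamma-\gamma)^2>20L\}\le2n^{-10}.
\tag{6}
$$

On $\mathcal N$ we have $\gamma=0$. Divide each of the three axes into $n^3$ intervals of equal marginal probability. With probability at least $1-3/(2n)$, no interval contains two observations. The maximum in (2) is then attained on the grid of $n^9$ left endpoints. By (6), the level is at most $4/n$.

Suppose that $S(t)\gamma(t)^2>\eta$ for some $(t,t_3)$. Then $nS(t)>800L$, and Chernoff's bound gives $n_t\ge nS(t)/2$ except with probability $n^{-100}$. On this event $n_t\gamma^2>100L$. Since $10-\sqrt{20}>\sqrt{20}$, inequality (6) gives the claimed power. It remains to show that (5) fails if $S\gamma^2\le\eta$ everywhere. In that case $|\gamma|\le(\eta/S)^p$.

Take unit exponential margins and a point $t>0$ with $S(t)>0$. We first prove

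$$
\int_{z>t}S^{-p}\,dF\le4S(t)^{1-p}.
\tag{7}
$$

Let $\chi(0)=0$ and $\chi'(v)=v^{-p}k(v)$, where $k$ is smooth, nondecreasing, at most one, and zero near the origin. Then $\chi''(v)\ge-p\chi'(v)/v$, and (C3) gives

$$
\partial_1\partial_2\chi(S)=\chi'(S)f+\chi''(S)\,\partial_1S\,\partial_2S\ge\tfrac12\chi'(S)f.
$$

The left side integrates over $\{z>t\}$ to $\chi(S(t))\le2S(t)^{1-p}$. Letting $k\uparrow1$ proves (7).

For $z>t$ with $S(z)>0$, write $1/S(z)$ as $1/S(t)$ plus the integrals of $\partial_1(1/S)$ and $\partial_2(1/S)$ along the two lower edges of $[t,z]$, plus the integral of $\partial_1\partial_2(1/S)$ over $[t,z]$. Integrating this identity against $S(z)d(z)F(dz)$ yields

$$
\begin{aligned}
S(t)Pd(t)={}&S(t)\gamma(t)+\int_{t_1}^\infty(\gamma|\partial_1S|)(v,t_2)\,dv+\int_{t_2}^\infty(\gamma|\partial_2S|)(t_1,v)\,dv\\
&+\int_{z>t}\gamma\Big(\frac{2\,\partial_1S\,\partial_2S}{S}-f\Big)dz,
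\end{aligned}
$$

with all integrals restricted to $\{S>0\}$. Fubini's theorem applies by (C3) and the bound $\int_{z>t'}S|d|\,dF\le S(t')^2$.

By (7), the four terms are bounded by $\eta^pS(t)^{1-p}$ times $1$, $2$, $2$ and $4(1+2/\kappa)$, respectively. Thus $|Pd|\le\frac12K_0(\eta/S)^p$, and this extends to the axes by continuity. The function $g=2Ph-1$ satisfies $g-Pg=2Pd$, so $g\in\mathcal G_n$. Finally,

$$
\|h\|\le\tfrac12\|g\|+\|d\|\le\tfrac12\|g\|+K_0\eta^p .
$$

As $t_3$ is arbitrary, (5) fails. □

For the rest of this section, assume (C1) and (C2) and take unit exponential margins. Let $P_0$ be the kernel of the random walk whose increments have independent unit exponential components. This walk is the record chain under independence, an observation that Gnedin (2005) credits to Goldie.

Put $\rho(z)=e^{-\min(z_1,z_2)}$. The density of $P(z,dz')$ with respect to $P_0(z,dz')$ is proportional to $c(e^{-z_1'},e^{-z_2'})$. Since $c$ is Lipschitz and bounded below, this density lies between two positive constants and differs from one by at most $K\rho(z)$. In each step, therefore, both coordinates increase by at least one with a probability that is bounded below. It follows that

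$$
P\rho\le\omega\rho\quad\text{for some }\omega\in(0,1).
\tag{8}
$$

Summing the one-step coupling errors and using (8), we can couple the chain and the random walk from $z$ so that

$$
\mathrm P_z(\text{the two paths ever differ})\le K\rho(z).
\tag{9}
$$

Each coordinate increment has conditional mean $1+O(\rho)$ and a bounded conditional second moment. By (8) there are functions $\ell_1,\ell_2$ such that, uniformly in $z$,

$$
\mathrm E_zX_{k,i}=k+\ell_i(z)+O(\omega^k),\qquad \ell_i(z)=z_i+O(1).
\tag{10}
$$

So $\ell=\ell_1-\ell_2$ exists. It is integrable and not almost everywhere constant, whence $0<A<\infty$. Under independence, $\ell(z)=z_1-z_2$ and $A=\sup_t|t_1-t_2|e^{-t_1-t_2}=1/e$.

Let $m=\lfloor L/2-L^{0.9}\rfloor$, let $\Gamma=(\Gamma_1,\Gamma_2)$ have independent gamma components with shape $m$ and scale one, and put

$$
Z=\frac{m-1}{2}\Big(\frac1{\Gamma_2}-\frac1{\Gamma_1}\Big).
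$$

Then $\mathrm EZ^2=1/\{2(m-2)\}\sim1/L$, and $\sqrt L\,Z$ is asymptotically standard normal. Hence

$$
\mathrm E|Z|\sim\sqrt{2/(\pi L)}.
\tag{11}
$$

**Lemma 3** *Assume (C1) and (C2), and let $\beta(g)=\mathrm E[g(\Gamma)Z]$. Then*

$$
\sup_{g\in\mathcal G_n}\|g-\beta(g)\ell\|=O(L^{-0.8}).
$$

*Proof* Let $J=\lceil\log L/\log(1/\omega)\rceil$, $j\in\{J,J+1\}$ and $k=m+j$. On the set $\{|z|\le L-L^{0.9}\}$ we have $\eta/S\le KL\exp(-L^{0.9})$, so $|g-Pg|=O(L^{-2})$ there. Stopping the chain when it leaves this set gives

$$
|g(z)-P^kg(z)|\le O(L^{-1})+2\,\mathrm P_z(|X_k|>L-L^{0.9}).
$$

If $X_0\sim F$, then $|X_k|-2k$ is a martingale term of variance $O(L)$ plus a term whose absolute mean is bounded, by (8). Also $2k\le L-2L^{0.9}+O(\log L)$. The inequalities of Chebyshev and Markov give

$$
\int|g-P^{m+j}g|\,dF=O(L^{-0.8}).
\tag{12}
$$

Put $H(z)=P_0^mg(z)=\mathrm Eg(z+\Gamma)$. The gamma density of shape $m$ has Fisher information $1/(m-2)$ for location, so its derivative has $L^1$ norm $O(m^{-1/2})$. Writing it as a convolution of two gamma densities with shapes near $m/2$ shows that its second derivative has $L^1$ norm $O(m^{-1})$. Consequently,

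$$
H(z)=H(0)+\beta_1z_1+\beta_2z_2+O(|z|^2/L),\qquad
\beta_i=\mathrm E\Big[g(\Gamma)\Big(1-\frac{m-1}{\Gamma_i}\Big)\Big].
$$

By (8) and (9), $P^{m+j}g=P^jH+O(L^{-1})$. Using (10) we obtain

$$
P^{m+j}g(z)=H(0)+\sum_{i=1}^2\beta_i\{j+\ell_i(z)\}+O\{(|z|+J)^2/L\}.
\tag{13}
$$

Comparing $j=J$ with $j=J+1$ in (12) and (13) shows that $\beta_1+\beta_2=O(L^{-0.8})$. Since $\beta(g)=(\beta_1-\beta_2)/2$, the function $g-\beta(g)\ell$ is within $O(L^{-0.8})$ of a constant in $L^1(F)$. □

*Proof of Theorem 1* We have $|\beta(g)|\le\mathrm E|Z|$. By Lemma 3 and (11), the right side of (5) is at most $\{A+o(1)\}/\sqrt{2\pi L}$. This proves (a).

For (b), take $q_1=q_2=(L+\log L)/2$, so that $S(q)\le K/(nL)$. By (3), $|g_q-Pg_q|\le\min\{1,S(q)/S\}$. Thus $g_q\in\mathcal G_n$ for large $n$.

Let $z_2<z_1<q_1$, and let $r(z)$ be the probability that the $P$-chain from $z$ visits $R_1$. Outside the deleted quadrant, $P^*$ dominates $P$. Therefore $g_q(z)\ge2r(z)-1$.

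Coordinate $i$ of the random walk first exceeds $q_i$ after $1+M_i$ steps, where $M_1,M_2$ are independent Poisson variables with means $q_i-z_i$. The walk visits $R_1$ if $M_1<M_2$. Chebyshev's inequality and (9) give

$$
|g_q(z)-\mathrm{sign}(z_1-z_2)|\le\frac{2(|q|-|z|)}{(z_1-z_2)^2}+K\rho(z).
$$

The same bound holds for $z_1<z_2<q_2$, by the same argument with $R_2$.

Now $\mathrm P(\Gamma<q)\to1$, $|q|-|\Gamma|=O_P(L^{0.9})$, and $(\Gamma_1-\Gamma_2)/\sqrt L$ is asymptotically standard normal. Hence $g_q(\Gamma)-\mathrm{sign}\,Z\to0$ in probability, and so in mean square. By the Cauchy–Schwarz inequality, $\beta(g_q)=\mathrm E|Z|+o(L^{-1/2})$. Lemma 3 and (11) give

$$
\tfrac12\|g_q\|\sim A/\sqrt{2\pi L}.
$$

Lemma 1, applied with $\varepsilon/2$, proves (b). Together, (a) and (b) give the limit. □

## 4 Rates for Archimedean copulas

The Clayton copula and the Gumbel copula with $\theta>1$ are not covered by Theorem 1. For them the function $V$ of Section 2.4 determines the rate.

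**Theorem 2** *Assume*

*(C4) $C$ is Archimedean, with a generator $\varphi$ that is twice continuously differentiable on $(0,1)$ and satisfies $\varphi'(0+)=-\infty$.*

*Then, for all large $n$:*

*(a) $\delta_n(C)\ge K^{-1}V(\log n+3)^{-1/2}$;*

*(b) if also (C3) holds and $\sup_{s\ge1}V(2s)/V(s)<\infty$, then $\delta_n(C)\asymp V(\log n)^{-1/2}$;*

*(c) for the Clayton copula with $\theta>0$, and with $\vartheta=\min(\theta,1/2)$,*

$$
K^{-1}n^{-\vartheta}\le\delta_n(C)\le Kn^{-\vartheta}(\log n)^{3/2}.
$$

*Test (2) achieves the upper bounds.*

We split the record chain into the sum and the difference of its coordinates. The sums from different starting points can be made to merge. The difference accumulates a variance of order roughly $V(N)$ before $S$ falls to $e^{-N}$ (Lemma 4). This limits the variation of harmonic functions (Lemma 5), and it also gives the lower bound.

Let $\psi$ be the inverse of $\varphi$, extended by zero, and choose the margins so that $S(z)=\psi(|z|)$. Put $a(s)=e^{-s}|\varphi'(e^{-s})|$. For $x=\varphi(e^{-s})$ we have

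$$
dx=a(s)\,ds,\qquad a(s)=\psi(x)/|\psi'(x)|,\qquad V(s)=\int_0^sa^2.
$$

From a point with sum $x$, the two increments of the chain have joint density $\psi''(x+v_1+v_2)/\psi(x)$. Given their sum $\Delta$, their difference is uniform on $(-\Delta,\Delta)$, as in the simplex representation of McNeil and Nešlehová (2009). Each increment has survival function $\psi(x+v)/\psi(x)$. Given that the first equals $v_1$, the second has survival function $\psi'(x+v_1+v)/\psi'(x+v_1)$.

Let $\Pi_1,\Pi_2$ be independent Poisson processes on $(0,\varphi(0))$ with mean measures $-d\log\psi$ and $-d\log|\psi'|$. By (C4), both measures are infinite near $\varphi(0)$. Let $\zeta(x)$ be the first point of $\Pi_1$ after $x$, and $\xi(x)$ the first point of $\Pi_2$ after $\zeta(x)$. Both maps are nondecreasing. The sum and difference of the chain can then be constructed as

$$
\xi_0=x,\qquad \xi_j=\xi(\xi_{j-1}),\qquad Y_j=Y_{j-1}+\Delta_jU_j,
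$$

where $\Delta_j=\xi_j-\xi_{j-1}$ and the $U_j$ are uniform on $(-1,1)$, independent of each other and of $\Pi_1,\Pi_2$.

For $N\ge2$, put $b=\varphi(e^{-N})$ and

$$
\tau=\min\{j\ge0:\xi_j\ge b\},\qquad Q=\sum_{j=1}^\tau\Delta_j^2,\qquad W=\sum_{j=1}^\tau\Delta_jU_j.
$$

Every step passes a point of $\Pi_1$, so $\tau$ is finite. For $x<b$, given the Poisson processes, $W$ is symmetric and unimodal with variance $Q/3$. Its density is at most $(2Q)^{-1/2}$, by the theorem of Ball (1986) that hyperplane sections of a unit cube have volume at most $\sqrt2$. Together with Chebyshev's inequality at $\sqrt Q$ and concavity in $y$, this gives

$$
\tfrac23\min(1,y/\sqrt Q)\le\mathrm P(|W|\le y\mid\Pi_1,\Pi_2)\le\min(1,\sqrt2\,y/\sqrt Q),\qquad y>0.
\tag{14}
$$

**Lemma 4** *Assume (C4). For every starting sum $x$ and every $N\ge2$,*

$$
\mathrm E(x^2+Q)^{-1/2}\le4V(N-1)^{-1/2},\qquad \mathrm P\{Q\le56V(N+2)\}\ge\tfrac12.
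$$

*Proof* Call $(\xi_{j-1},\xi_j]$ block $j$, and let $(0,x]$ be block zero, with length $\Delta_0=x$. For $v<b$ put $D(v)=\min\{\zeta(v),b\}-v$. On block $j<\tau$ we have $D\le\Delta_j+\Delta_{j+1}$, and on block $\tau$ we have $D\le\Delta_\tau$. Therefore

$$
I:=\int_0^bD(v)\,dv\le2(x^2+Q).
$$

Let $v=\varphi(e^{-s})$ with $s\le N-1$. The variable $U=1-\psi(\zeta(v))/\psi(v)$ is uniform on $(0,1)$. Convexity of $\psi$ gives

$$
\frac{D(v)}{a(s)}\ge1-\frac{\psi(v+D(v))}{\psi(v)}\ge\min(U,1-e^{-1})\ge\frac U2.
$$

Thus $\mathrm E(a/D)^{1/2}\le2\sqrt2$. Since $I\ge\int_0^{N-1}(D/a)\,a^2\,ds$, Jensen's inequality for the probability measure $a^2ds/V(N-1)$ yields $\mathrm EI^{-1/2}\le2\sqrt2\,V(N-1)^{-1/2}$. This proves the first inequality.

For the second we may assume $x<b$. Let $Q^\circ$ be $Q$ with the last block cut off at $b$. The block containing $v>x$ ends no later than $\xi(v)$, so

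$$
Q^\circ\le2\int_0^b[\min\{\xi(v),b\}-v]\,dv.
$$

Now $\xi(v)-v$ is a sum of two increments, each with survival function $\psi(v+\cdot)/\psi(v)$. Hence

$$
\mathrm EQ^\circ\le4\int_0^b\!\!\int_v^b\frac{\psi(v')}{\psi(v)}\,dv'dv
=4\iint_{0<s<s'<N}a(s)a(s')e^{s-s'}\,ds\,ds'\le4V(N),
$$

where the last step uses $2a(s)a(s')\le a(s)^2+a(s')^2$.

The overshoot $\xi_\tau-b$ is at most $\xi(b)-b$. Each of the two increments from $b$ exceeds $\int_N^{N+2}a$ with probability $e^{-2}$, and this integral is at most $\{2V(N+2)\}^{1/2}$. So, with probability at least $1-1/5-2e^{-2}>1/2$,

$$
Q\le2Q^\circ+2(\xi_\tau-b)^2\le40V(N)+16V(N+2).\qquad\square
$$

**Lemma 5** *Assume (C4). If $N\ge2$, $|g|\le1$ and $g$ is harmonic on $\{S>e^{-N}\}$, then*

$$
\|g\|\le\mu(N):=28\int_0^1\min\{1,\varphi(u)V(N-1)^{-1/2}\}\,du.
$$

*Proof* Put $\Omega(x)=14\min\{1,xV(N-1)^{-1/2}\}$. Let $z,z'$ have the same sum $x<b$. By optional stopping, $g(z)=\mathrm E_zg(X_\tau)$, and likewise for $z'$. Given the Poisson processes, the two laws of $Y_\tau$ are translates of the law of $W$ that are at most $2x$ apart. By symmetry, unimodality and (14), their total variation distance is at most

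$$
\min(1,\sqrt2\,x/\sqrt Q)\le\sqrt3\,x\,(x^2+Q)^{-1/2}.
$$

Lemma 4 now gives $|g(z)-g(z')|\le\Omega(x)$. For $x\ge b$, the same lemma with $Q=0$ gives $\Omega(x)\ge2$.

Fix $t$ with $S(t)>0$ and put $x=|t|$. Construct the chain from the origin, and the first step $X'$ from $t$, using the same Poisson processes. Let $\sigma$ be the first index at which the sum of the former exceeds $\zeta(x)$. Then $\zeta(\xi_{\sigma-1})\le\zeta(x)<\xi_\sigma$, and there is no point of $\Pi_2$ strictly between $\zeta(\xi_{\sigma-1})$ and $\xi_\sigma$. Hence $\xi_\sigma=\xi(x)=|X'|$.

The index $\sigma$ is a stopping time for the filtration generated by the Poisson processes up to $\xi_j$ and by $U_1,\dots,U_j$. Therefore $Pg(0)=\mathrm Eg(X_{\sigma\wedge\tau})$. If $|X'|<b$, then $\sigma<\tau$, and $X_\sigma$ has the same sum as $X'$. If $|X'|\ge b$, then $\Omega(|X'|)\ge2$. In both cases $|g(X')-g(X_{\sigma\wedge\tau})|\le\Omega(|X'|)$. Consequently,

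$$
|\nu_t(g)|\le S(t)\,\mathrm E\,\Omega(|X'|)\le\mathrm E\,\Omega(T_1+T_2)\le2\,\mathrm E\,\Omega(T_1)=\mu(N).\qquad\square
$$

*Proof of Theorem 2* For (a), take $N=\log(2n)$ and $q=(b/2,b/2)$, so that $S(q)=1/(2n)$. Put $g(z)=\mathrm E_z\,\mathrm{sign}\,Y_\tau$, which is nonnegative when $z_1>z_2$. We claim that $g_q\ge g$ on the triangle $\mathcal T=\{z_2<z_1\le q_1\}$.

Call a function *odd* if it changes sign when the two coordinates are exchanged. Both $F$ and $F^*$ are exchangeable. So, for bounded odd $\phi$ and $z\in\mathcal T$,

$$
S(z)P\phi(z)=\{S(z)-S(q)\}P^*\phi(z)=\int_{z_1'>z_1,\ z_2<z_2'\le z_1}\phi(z')\,F(dz').
\tag{15}
$$

The region of integration lies in $\mathcal T\cup R_1$.

Let $\sigma$ now be the exit time of the $P$-chain from $[0,q_1]^2$, and consider the odd functions

$$
g_k(z)=\mathrm E_z[g(X_\sigma);\,\sigma\le k],\qquad g_k^*=(P^*)^k(\mathbb 1_{R_1}-\mathbb 1_{R_2}).
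$$

On $R_1$ we have $0\le g_k\le1=g_k^*$, and on $\mathcal T$ we have $g_0=g_0^*=0$. Induction with (15) gives $0\le g_k\le g_k^*$ on $\mathcal T$. As $k\to\infty$, we have $g_k^*\to g_q$. Also $g_k\to g$ on $\mathcal T$, since $g$ is harmonic on the square except at $q$. This proves the claim.

Take $t=(y,0)\in\mathcal T$ with $y=\varphi(1/2)/2$. Since $g_q$ is odd, $\int g_q\,dF=0$. From (3), (14) and Lemma 4,

$$
\nu_t(g_q)=\{S(t)-S(q)\}g_q(t)\ge\tfrac14\,\mathrm P_t(|W|\le y)\ge\tfrac1{12}\min\Big\{1,\frac{y}{\sqrt{56V(N+2)}}\Big\}.
$$

Lemma 1 now proves (a).

For the upper bounds, let $N=\lfloor\log(1/\eta)\rfloor$ and $g\in\mathcal G_n$. For $0\le i<N$ define

$$
d_i=(g-Pg)\,\mathbb 1(i\le-\log S<i+1),\qquad \phi_i=\sum_{k\ge0}P^kd_i.
$$

Each of these bands has $\Pi_1$-mean one, so the chain visits it at most twice on average. Thus $|\phi_i|\le Ke^{-p(N-i)}$. Since $\phi_i-P\phi_i=d_i$, the function $\phi_i$ is harmonic on $\{S>e^{-i}\}$. The remainder $g-\sum_i\phi_i$ is bounded by $K$ and harmonic on $\{S>e^{-N}\}$. Setting $\mu(0)=\mu(1)=1$, we obtain from Lemmas 2 and 5

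$$
\delta_n(C)\le K\sum_{i=0}^Ne^{-p(N-i)}\mu(i).
\tag{16}
$$

In case (b), $V$ grows at most polynomially. Since $\varphi(e^{-s})\le\{sV(s)\}^{1/2}$, the generator is integrable. Hence $\mu(i)\le KV(N)^{-1/2}$ for $N/2\le i\le N$. The other terms of (16) contribute $O(e^{-pN/2})=o\{V(N)^{-1/2}\}$. As $N\sim\log n$, this matches (a).

In case (c), $p=1/2$. The inequality $\min(1,x)\le x^{\vartheta/\theta}$ gives $\mu(i)\le Ke^{-\vartheta i}$. So (16) is at most $KNe^{-\vartheta N}\le Kn^{-\vartheta}L^{3/2}$.

Part (a) gives the lower bound of order $n^{-\theta}$. For the one of order $n^{-1/2}$, use (4) with $T\sim F$ and $g(z)=\mathrm{sign}(z_1-z_2)/(2\sqrt n)$. This law has $\mathrm{Dep}\ge K^{-1}n^{-1/2}$. Its $\chi^2$ divergence from the law with $g=0$, which lies in $\mathcal N$, is $1/(4n)$. The two $n$-fold products are therefore at total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<1/2$, and no valid test has power $1-\alpha$. □

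## 5 Discussion

The lower bounds apply to every estimator of (1), so they cannot be overcome by a better Bernstein order or a different smoother. The laws of Lemma 1 show why. For $\varepsilon=1/2$, the logit of (4) has derivative at most $8$ with respect to $g_q$, and (3) gives

$$
|\log\mathrm{RR}(t;t_3)|\le8S(q)/S(t)\quad\text{for all }t,t_3.
$$

Under (C1) and (C2), the true ratio is then within $o(n^{-1})$ of one on every region where $S$ is bounded below, while the dependence is of order $(\log n)^{-1/2}$.

The formulation matters in two ways. Validity is required at all laws with ratio one, and the conditional law of $T_3$ under the alternative is unrestricted. Our lower bounds do not cover procedures that rely on uniform smoothness of the trivariate copula up to the corner where $S=0$. For a single endpoint, no such assumption is needed to reach $n^{-1/2}$.

The obstruction comes from using the double failure ratio alone. Abrams et al. (2022) also mention ratios of single failure hazards. If both of these are identically one, the log survival functions of the two groups have the same gradient. The null hypothesis is then independence, and the rate $n^{-1/2}$ is again available. This is a reason to report the single failure ratios together with (1).

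The lower bounds remain true under a fixed independent censoring mechanism, because a test based on censored data is a randomized test based on complete data. The upper bounds are proved for complete data only. We have not determined the exact constant for the Gumbel copula with $\theta>1$, nor removed the logarithmic gap for the Clayton copula.

## References

Abrams S, Janssen P, Swanepoel J, Veraverbeke N (2022) Nonparametric estimation of risk ratios for bivariate data. Journal of Nonparametric Statistics 34:940–963

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. Annals of Mathematical Statistics 27:1115–1122

Ball K (1986) Cube slicing in $\mathbb R^n$. Proceedings of the American Mathematical Society 97:465–473

Basu AP (1971) Bivariate failure rate. Journal of the American Statistical Association 66:103–104

Blum JR, Kiefer J, Rosenblatt M (1961) Distribution free tests of independence based on the sample distribution function. Annals of Mathematical Statistics 32:485–498

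Carabarin Aguirre A, Ivanoff BG (2008) Hazard estimation under generalized censoring. arXiv:0812.2987

Dabrowska DM (1988) Kaplan-Meier estimate on the plane. Annals of Statistics 16:1475–1489

Gnedin AV (2005) Counting the chain records: the product case. arXiv:math/0510042

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13–30

McNeil AJ, Nešlehová J (2009) Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. Annals of Statistics 37:3059–3097

Navarro J (2008) Characterizations using the bivariate failure rate function. Statistics & Probability Letters 78:1349–1354

Oakes D (1989) Bivariate survival models induced by frailties. Journal of the American Statistical Association 84:487–493

Prentice RL, Zhao S (2021) Regression models and multivariate life tables. Journal of the American Statistical Association 116:1330–1345

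Puri PS, Rubin H (1974) On a characterization of the family of distributions with constant multivariate failure rates. Annals of Probability 2:738–740
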